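# Threshold or basis? What neurons can learn via the edge of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahn et al. (NeurIPS 2023) explained how the oscillations of large-step gradient descent teach a ReLU network the threshold it needs for sparse coding, assuming that the sparse basis is built into the network. We determine how far this mechanism reaches when the basis is unknown. With biases frozen at zero, it learns the entire basis without supervision: we prove this for a randomly initialized two-layer network with unit-norm neurons, trained on polynomially many samples with *random labels*. If the biases are trained too, the same network learns thresholds and its neurons barely turn. For a single neuron we prove sharp statements that hold for all time. Recovery begins exactly at the stability threshold, and a trainable bias prevents it however far that threshold is exceeded. Without normalization, the threshold must be exceeded by a factor $\exp(\Theta(d^2/(\lambda^4\log d)))$, where $d$ is the dimension and $\lambda$ the signal strength.

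## 1 Introduction

What can a network learn from the oscillations of gradient descent (GD) alone? Ahn et al. (2023) gave one answer: a threshold. We show that the oscillations can also find a hidden basis, and that the first effect shuts off the second.

***Motivating example.*** In the sparse coding model, the input is
$$x=\pm\lambda e_j+\xi\in\mathbb R^d, \tag{1}$$
where $e_1,\dots,e_d$ is an unknown orthonormal basis, the sign and the index are uniform, and $\xi\sim\mathcal N(0,I)$. We write vectors in this basis. All algorithms below are rotation equivariant, so this gives them no information.

Ahn et al. take the sign in (1) as the label and use neurons that already point along $\pm e_j$. They approximate early training by a two-parameter "mean model". In that model the bias stays near zero for step sizes below $8\pi/d^2$. Above this value, the output weights bounce and the bias falls by at least a constant. They observe a falling bias experimentally when the basis is unknown, and leave the analysis of that case open.

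The mean model discards the term $\pm\lambda e_j$, which makes the labels independent of the inputs. ***The mechanism it describes therefore needs no labels.*** To isolate this mechanism, we keep the labels uninformative, restore the signal in the inputs, and train the directions of
$$f(x)=\sum_{i=1}^m a_i\,\sigma(u_i\cdot x+b_i),\qquad \sigma(s)=\max(s,0). \tag{2}$$
The best predictor is zero, and the input covariance is a multiple of the identity. Neither reveals the basis.

### 1.1 Scope of this work

> **Q.** Can the bouncing that learns the threshold also learn the basis?

We analyze actual GD iterates, with no mean-model approximation. Our lower bounds concern this label-free mechanism. They do not rule out learning driven by informative labels.

### 1.2 Our contributions

***Sharp limits for a single neuron.*** Let $\eta$ be the step size and $S_0$ the sharpness of the minimizer obtained by setting the initial output weight to zero. The stability threshold is $\eta S_0=2$. Theorems 1–3 determine when a random initial direction turns into a basis vector.

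| | Norm held fixed | Norm free |
|---|---|---|
| **Bias frozen at 0** | transition at $\eta S_0=2$ | transition at $\eta S_0=\exp\Theta\big(\frac{d^2}{\lambda^4\log d}\big)$ |
| **Bias trained** | never | never |

A bouncing neuron with a sufficiently negative frozen bias is actually repelled from the basis. It converges to a unit vector as far from the basis as possible.

***An implicit bias that sharpness cannot see.*** In the top left cell, all minimizers have the same Hessian. GD nevertheless selects a basis direction.

***Dictionary learning from random labels.*** For the network (2) with unit-norm neurons, the empirical logistic loss and a constant step size, we prove the following (Theorems 4 and 5).

- If the biases are frozen, then ***every basis vector is recovered*** within $O(d^2\log d/\lambda^4)$ steps.
- If the biases are trained, then ***every neuron becomes a threshold neuron and none turns appreciably***. Over any prescribed polynomial horizon, $b_{i,t}\sim-\sqrt{\log t}$, while $u_i$ moves by $O(\lambda^2\log d/d)$.

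### 1.3 Related work

***Edge of stability.*** The phenomenon was documented by Cohen et al. (2021).

*Limiting dynamics.* Arora et al. (2022), Damian et al. (2023) and MacDonald and Vidal (2026) describe large-step training through its effect on sharpness. Ma et al. (2022) average over the oscillation, and Regis and Chewi (2026) relate several reduced descriptions of it. Our reduction in Section 3 is in the spirit of such averaging.

*Solvable models.* Song and Yun (2023) extend the scalar analysis of Ahn et al. Chen and Bruna (2023) study a student neuron guided by a teacher. Hofmann (2026) exhibits balancing and alignment caused by oscillations in small models. To our knowledge, no earlier work proves that the oscillations recover a dictionary, or that biases obstruct this.

***Learning from noisy labels.*** Maennel et al. (2020) show that random labels align the first layer with the principal components of the inputs, which carry no information in (1). Cornacchia et al. (2021) and Andriushchenko et al. (2023) connect label noise and large-step SGD to sparse activations.

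***Dictionary learning.*** Minimizing $\mathbb E|u\cdot x|$, or a smoothing of it, over the sphere is an established way to recover a dictionary (Sun et al., 2017; Gilboa et al., 2019; Bai et al., 2019). We follow the last two works in comparing each coordinate of $u$ with the largest one. It is also known that a Hebbian rule may seek or avoid heavy-tailed directions, depending on its nonlinearity and threshold (Hyvärinen and Oja, 1998; Brito and Gerstner, 2016). Our contribution is to prove that an unstable classifier runs such a rule by itself, and to find exactly when this succeeds.

## 2 Single-neuron ReLU network

### 2.1 Setting and assumptions

Throughout the paper, $d$ is large, $1\le\lambda\le d^{1/10}$ and $0<\eta\le1/4$. We write $\varphi,\Phi$ for the standard Gaussian density and distribution function, and $Z$ for a standard Gaussian. Note that $\mathbb Exx^\top=vI$ with $v=1+\lambda^2/d\le2$.

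For a unit vector $u$, let $e(u)$ be the nearest of the vectors $\pm e_j$. Its ***spread*** is $N(u)=\|u\|_\infty^{-2}\in[1,d]$, which equals $1$ exactly at these vectors.

***Assumptions.*** We run GD on $L(a,w,b)=\mathbb E\,\ell\big(a\,\sigma(w\cdot x+b)\big)$. We always assume (L1), and assume (L2) where stated.

- **(L1)** $\ell$ is convex, even, $1$-Lipschitz and $C^1$. The ratio $\ell'(s)/s$ is at most $1$ and tends to $1$ as $s\to0$.
- **(L2)** $\ell'$ is concave on $[0,\infty)$.

All four example losses of Ahn et al. satisfy both. The main one is $\ell(s)=\log(2\cosh s)$, the average of the logistic loss $\log(1+e^{-2ys})$ over a uniform label $y$.

The bias is either *frozen* or *trained*. The norm is either *free* or *fixed*; in the latter case, $w$ is rescaled to its initial length after each step. Write
$$r_t=\|w_t\|,\qquad u_t=w_t/r_t,\qquad c_t=-b_t/r_t,\qquad S_t=\mathbb E\,\sigma(w_t\cdot x+b_t)^2 .$$
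The Hessian at the minimizer $(0,w_t,b_t)$ has a single non-zero entry, $S_t$. With zero bias, $S_t=vr_t^2/2$ in every direction.

***Initialization.*** We take $0<|a_0|\le r_0/2$. The scale $r_0$ is arbitrary, so $\eta S_0$ can be any positive number. We assume that $u_0$ has the following properties, which a uniform direction has with probability $1-o(1)$ (Appendix B.1).

- **(T1)** $d/(3\log d)\le N(u_0)\le d/\log d$.
- **(T2)** $u_0$ is *separated*: its coordinates are non-zero, and in decreasing order of magnitude, each magnitude is at most $1-d^{-3}$ times the previous one.
- **(T3)** At most $d^{0.9}/2$ coordinates exceed $\|u_0\|_\infty/2$ in magnitude.

### 2.2 Two regimes, depending on the threshold

Define
$$G(u,c)=\mathbb E\,\sigma(u\cdot x-c),\qquad g(u,c)=\mathbb E[\mathbf 1\{u\cdot x>c\}\,x],\qquad p(u,c)=\mathbb P(u\cdot x>c).$$
Thus $G$ is the mean activation, and its gradient is $(g,-p)$. Whatever the sign of $a_t$, a GD step subtracts from $w_t$ a positive mixture of the vectors $g(u_t,c)$ with $c\ge c_t$.

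**Lemma 1** (force on a neuron). *Let $\|u\|=1$, let $\rho_u$ be the density of $u\cdot x$, and let $\chi_c(s)=\frac12\int_{-1}^1\varphi(c+\theta s)\,d\theta$. Then*
$$g(u,c)_k=u_k\Big(\rho_u(c)+\frac{\lambda^2}{d}\chi_c(\lambda u_k)\Big).$$

*Proof.* Since $\mathbb E[\mathbf 1\{u\cdot\xi>s\}\xi]=\varphi(s)u$, the noise contributes $\rho_u(c)u$. The signal contributes $\frac{\lambda}{2d}\big(\Phi(c+\lambda u_k)-\Phi(c-\lambda u_k)\big)$ to coordinate $k$. ∎

For small $s$, we have $\chi_c(s)\approx\varphi(c)\big(1+(c^2-1)s^2/6\big)$. This suggests two regimes.

1. At low thresholds, large coordinates shrink more slowly than small ones, and the largest eventually dominates.
2. At high thresholds, large coordinates shrink faster, and the magnitudes even out.

A trainable bias leaves the first regime long before the direction has had time to turn.

### 2.3 Results

The proofs are in Appendices A and B.

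**Theorem 1** (learning the basis). *Freeze the bias at $0$ and fix the norm.*

1. *If $\eta S_0\le2-\delta$ for a constant $\delta>0$, then $N(u_t)\ge N(u_0)-O(\lambda^4/(\delta d))$ for all $t$.*
2. *Assume (L2). If $\eta S_0>2$ and $a_t\neq0$ for all $t$, then $u_t\to e(u_0)$.*

**Theorem 2** (lower bound from the bias).

1. *Train the bias from $b_0=0$, with the norm fixed or free. For every $r_0$ and every sequence of step sizes in $(0,1/4]$,*
$$N(u_t)\ge N(u_0)-O(\lambda^4/d)\qquad\text{for all }t,$$
*with an absolute implied constant. In particular, $\sup_t\|u_t\|_\infty=O(\sqrt{\log d/d})$.*
2. *Fix the norm and freeze the bias at $-cr_0$, where $c\ge2$. If $\eta r_0^2\,\mathbb E\sigma(Z-c)^2>2$ and $a_t\ne0$ for all $t$, then $u_t\to\operatorname{sgn}(u_0)/\sqrt d$.*

**Theorem 3** (tight lower bound from the norm). *Freeze the bias at $0$, leave the norm free, and let $\Lambda=d^2/(\lambda^4\log d)$. There are an absolute constant $C_1$ and a constant $C_2=C_2(\ell)$ such that:*

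1. *If $\eta S_0\le e^{\Lambda/C_1}$, then $N(u_t)\ge N(u_0)/2$ for all $t$.*
2. *Assume (L2). If $\eta S_0\ge e^{C_2\Lambda}$, and $a_t\ne0$ whenever $\eta S_t>2$, then $\|u_t-e(u_0)\|\le d^{-2}$ for all large $t$.*

***Remark on the assumptions.*** The condition $a_t\ne0$ is the one imposed in Theorems 2 and 4 of Ahn et al. It excludes landing exactly on an unstable minimizer. It is not needed in part 1 of any of these theorems, or in the next section.

## 3 Understanding the directions of the wide ReLU network

We now train (2). Initialize independently with $u_{i,0}$ uniform on the sphere, $a_{i,0}\sim\mathcal N(0,1/m)$ and $b_{i,0}=0$. Draw $n$ inputs from (1) and give them independent uniform labels. Writing $\widehat{\mathbb E}$ for the sample average, we run full-batch GD on
$$\widehat L=\widehat{\mathbb E}\log\big(1+e^{-2yf(x)}\big),$$
with $\sigma'(0)=0$, and rescale each $u_i$ to unit length after each step.

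### 3.1 Reducing the bouncing phase to independent neurons

Suppose that the output weights share a sign that flips at every step, and that $|f|$ is large on almost all samples. Then the label-averaged derivative of the loss is essentially $\pm1$, and the neurons stop interacting. With $\alpha=|a|$ and $c=-b$, each neuron approximately obeys
$$\alpha^+=\eta G(u,c)-\alpha,\qquad u^+\propto u-\eta\alpha\,g(u,c),\qquad c^+=c+\eta\alpha\,p(u,c). \tag{3}$$
The last equation applies only to trained biases. So ***each neuron descends on the $L^1$ norm of its own activation.***

The proof must justify both suppositions. We show that the very first step synchronizes the randomly signed output weights. We then show that almost every sample is "guarded" by many neurons that stay active on it throughout training.

### 3.2 Results for the wide network

Fix $\eta\in(0,1/4]$, $\delta>0$ and $K\ge3$. The next two theorems hold with constants $K'=K'(K)$ and $C=C(\eta,\delta)$, for all large $d$, whenever
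$$n\ge d^{K'},\qquad d^{K'}\le m\le e^{\sqrt d}.$$

**Theorem 4** (frozen biases; see Appendix C). *With probability at least $1-\delta$, every neuron whose initial direction is separated satisfies*
$$\|u_{i,t}-e(u_{i,0})\|\le d^{-2}\qquad\text{for}\quad Cd^2\log d/\lambda^4\le t\le d^K,$$
*and each of the $2d$ vectors $\pm e_j$ is found in this way by at least $(1-o(1))\,m/(2d)$ neurons.*

**Theorem 5** (trained biases; see Appendix C). *With probability at least $1-\delta$, every neuron satisfies*
$$\|u_{i,t}-u_{i,0}\|=O(K\lambda^2\log d/d)\quad\text{for }t\le d^K,$$
$$b_{i,t}=-(1+o(1))\sqrt{\log t}\quad\text{for }d\le t\le d^K.$$

***Instability is essential in Theorem 4.*** Suppose that a trajectory obeys the descent inequality $\widehat L(\theta_{t+1})\le\widehat L(\theta_t)-\|\theta_{t+1}-\theta_t\|^2/(2\eta)$. By Cauchy–Schwarz, $\|\theta_t-\theta_0\|^2\le2\eta t\widehat L(\theta_0)$, and $\mathbb E\widehat L(\theta_0)=O(1)$. Within elapsed time $\eta t\le d^K\ll m$, such a trajectory moves only a vanishing fraction of the neurons by a constant distance.

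## 4 Conclusion

The mechanism of Ahn et al. can perform dictionary learning. However, a neuron can lower its activation far more cheaply by raising its threshold or shrinking its norm than by turning. In our setting, the first option rules out recovery and the second makes it exponentially costly. Three questions remain.

- ***Informative labels.*** How does this drift interact with a supervised signal?
- ***Smaller networks and longer times.*** The exponent $K'$ is large, and Theorems 4 and 5 describe only the bouncing phase, far above the stability threshold. Do they extend to width $O(d\log d)$ and to all times?
- ***Training in stages.*** Does releasing the biases after the basis is found give both the basis and the threshold?

# Appendix

## A One step of a neuron

Let $\nu$ be a finite positive measure on $[0,\infty)$. The *$\nu$-step* from a unit vector $u$ is
$$\tilde u=u-\int g(u,c)\,\nu(dc),\qquad u^+=\tilde u/\|\tilde u\|.$$
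By Lemma 1, $\tilde u_k=q(\lambda|u_k|)\,u_k$, where
$$q(s)=1-\int\Big(\rho_u(c)+\frac{\lambda^2}d\chi_c(s)\Big)\nu(dc).$$
Put $s_*=\lambda\|u\|_\infty$ and $z_k=|u_k|/\|u\|_\infty$, so that $N(u)=\sum_kz_k^2$. Call the step *short* if
$$\int\max_{|\theta|\le s_*}\varphi(c+\theta)\,\nu(dc)\le\tfrac14 .$$
This holds whenever $\nu$ has mass at most $1/2$.

For $0\le s\le s_*$, each of $\rho_u(c)$, $\chi_c(s)$ and $(s\chi_c(s))'=\frac12(\varphi(c+s)+\varphi(c-s))$ is an average of values of $\varphi$ on $[c-s_*,c+s_*]$. For a short step, therefore, $q(s)$ and $(sq(s))'$ lie in $[\frac12,1]$. Such a step preserves the signs of the coordinates and the order of their magnitudes, and
$$\tfrac12\le\|\tilde u\|\le1,\qquad z_k^+=z_k\,\frac{q(z_ks_*)}{q(s_*)}. \tag{4}$$

**Lemma 2** (only low thresholds reduce the spread). *For a short step with $s_*\le1$,*
$$N(u^+)\ge N(u)-\frac{\lambda^4}d\,\nu([0,2]).$$

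*Proof.* Each $\chi_c$ is even. For $c\ge2$ it is strictly increasing on $[0,1]$, because $\varphi$ is strictly convex on $[1,\infty)$. For every $c$, we have $\chi_c''\ge-\varphi(0)/3\ge-\frac12$. Hence, for $0\le s\le s_*$,
$$q(s_*)-q(s)\le\Delta:=\frac{\lambda^2s_*^2}{4d}\,\nu([0,2]).$$
Using $q(s_*)\ge\frac12$ and $y^2\ge2y-1$ in (4) gives $N(u^+)\ge(1-4\Delta)N(u)$. Finally, $s_*^2N(u)=\lambda^2$. ∎

**Lemma 3** (progress at threshold zero). *Consider a short step with $\nu=\int\mathrm{Unif}[0,\beta]\,\mu(d\beta)$, where $\mu\ge0$ and $\mathrm{Unif}[0,0]$ is the point mass at $0$. Let*
$$\omega=\int e^{-\beta^2/2}\mu(d\beta),\qquad\kappa=\frac{\omega\lambda^4}{50\,d\max(N(u),\lambda^3)}.$$
*Then $q$ is non-decreasing and*
$$z_k^+\le z_k\big(1-\kappa(1-z_k)\big). \tag{5}$$
*If $z_k<1$, the odds $z_k/(1-z_k)$ are therefore divided by at least $1+\kappa$.*

*Proof.* The average of $\chi_c(s)$ over $c\in[0,\beta]$ is $\int_0^1k_\beta(\theta s)\,d\theta$, where $k_\beta(y)=\frac1{2\beta}\int_{-\beta}^\beta\varphi(y+c)\,dc$ and $k_0=\varphi$. For $y\ge0$,
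$$-k_\beta'(y)=\varphi(y)\,e^{-\beta^2/2}\,\frac{\sinh\beta y}{\beta}\ge e^{-\beta^2/2}\,y\varphi(y).$$
It follows that
$$q'(s)\ge\frac{\omega\lambda^2}{ds^2}\int_0^sy^2\varphi(y)\,dy\ge\frac{\omega\lambda^2\varphi(1)}{3d}\min(s,s^{-2}).$$
Integrate over $[(1+z)s_*/2,\,s_*]$. Since $\varphi(1)/12>1/50$ and $s_*\le\lambda$,
$$q(s_*)-q(zs_*)\ge\frac{\omega\lambda^2}{50d}(1-z)\min(s_*^2,1/s_*)\ge\kappa(1-z).$$
Now (5) follows from (4) and $q(s_*)\le1$. By (5), the odds are multiplied by at most $\frac{1-\kappa(1-z)}{1+\kappa z}\le\frac1{1+\kappa}$. ∎

## B Proofs for the single neuron

### B.1 Basic properties

To verify (T1)–(T3), write $u_0$ as a normalized standard Gaussian vector. With probability $1-o(1)$, that vector has squared norm $(1+o(1))d$ and largest squared entry $(2+o(1))\log d$, which gives (T1). The ratio of two entries is Cauchy, so (T2) fails with probability $O(d^2\cdot d^{-3})$. The expected number of entries of magnitude above $\frac12\sqrt{\log d}$ is at most $2d^{7/8}$, so Markov's inequality gives (T3).

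Let $f_t$ be the output of the neuron, and set
$$A_t=|a_t|r_t,\qquad h_t=\eta|a_t|/r_t,\qquad P_t=\mathbb E[\ell'(f_t)f_t]\in[0,a_t^2S_t].$$
Let $\nu_t$ have distribution function $c\mapsto h_t\,\ell'(A_t(c-c_t)_+)$. It has no atoms, is supported on $[c_t,\infty)$, and has mass at most $h_t$. Because $\ell'$ is odd, Fubini's theorem gives
$$\eta\nabla_wL=r_t\int g(u_t,c)\,\nu_t(dc),\qquad\eta\,\partial_bL=r_t\int p(u_t,c)\,\nu_t(dc). \tag{6}$$
So the bias never increases, $c_t\ge0$, and $u_t\mapsto u_{t+1}$ is the $\nu_t$-step.

**Lemma 4** (GD takes short steps). *If the norm is fixed or the bias is frozen at $0$, then $|a_t|\le r_t/2$ and every step is short. If the norm is free and the bias is trained, then step $t$ is short whenever $\lambda\|u_t\|_\infty\le1$.*

*Proof.* We have $a_{t+1}=a_t-\operatorname{sgn}(a_t)\eta r_tD_t$, where $D_t=\mathbb E[|\ell'(f_t)|\,\sigma(u_t\cdot x-c_t)]\in[0,1]$. If $|a_t|\le r_t/2$, then $h_t\le1/8$ and the step is short. With fixed norm, this bound persists because $|a_{t+1}|\le\max(|a_t|,\eta r_t)$.

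With free norm and zero bias, $r_{t+1}\ge u_t\cdot w_{t+1}=r_t-\eta|a_t|D_t$. If $a$ keeps its sign, this gives $|a_{t+1}|/r_{t+1}\le|a_t|/r_t$. Otherwise, $|a_{t+1}|\le r_t/4\le r_{t+1}/2$ by (4).

In the remaining case, let $\theta=(w,b)$ and $\zeta=\mathbb E[\ell'(f)(x,1)]$, so that $\|\zeta\|^2\le2$. The update is $\theta^+=\theta-\eta a\zeta$ and $a^+=a-\eta\,\theta\cdot\zeta$. As in the approximate conservation law of Ahn et al.,
$$\|\theta^+\|^2-(a^+)^2\ge(1-\eta^2\|\zeta\|^2)(\|\theta\|^2-a^2).$$
Hence $|a_t|\le\|\theta_t\|$, that is, $h_t\le\eta\sqrt{1+c_t^2}$. The step is short because
$$\sqrt{1+c^2}\,\varphi((c-1)_+)\le\sqrt2\,\varphi(0)+\varphi(1)<1\quad\text{for all }c\ge0.\qquad∎$$

### B.2 Lower bounds

Let $\tau$ be the first time at which $N(u_t)<\lambda^2$, and let $\Sigma=\sum_{t<\tau}\nu_t([0,2])$. Lemmas 2 and 4 give
$$N(u_t)\ge N(u_0)-\lambda^4\Sigma/d\qquad\text{for all finite }t\le\tau. \tag{7}$$
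If $\lambda^4\Sigma/d\le N(u_0)/2$, then (T1) forces $\tau=\infty$. So it suffices to bound $\Sigma$. For $t<\tau$ and $c\in[0,2]$, we have $\rho_{u_t}(c)\ge\varphi(3)$ and $p(u_t,c)\ge\Phi(-3)$.

*Proof of Theorem 2, part 1.* For $t<\tau$ we have $r_{t+1}\le r_t$, so (6) gives
$$c_{t+1}\ge c_t+\Phi(-3)\,\nu_t([0,2]).$$
Once $c_t>2$, all further terms of $\Sigma$ vanish. Each earlier term is at most $h_t\le\sqrt5/4$. Thus $\Sigma\le2/\Phi(-3)+1$. Neither this argument nor Lemma 4 uses a constant step size. ∎

With zero bias, $a_t\,\partial_aL=w_t\cdot\nabla_wL=P_t$. Combined with (6) and Lemma 1, this gives
$$a_{t+1}^2\le a_t^2-(2-\eta S_t)\,\eta P_t,\qquad r_{t+1}^2\ge r_t^2-2\eta P_t, \tag{8}$$
$$\eta P_t\ge\varphi(3)\,r_t^2\,\nu_t([0,2])\qquad(t<\tau). \tag{9}$$

*Proof of Theorem 1, part 1.* By (8), $\sum_t\eta P_t\le a_0^2/\delta$. By (9), $\Sigma=O(1/\delta)$. ∎

*Proof of Theorem 3, part 1.* Let $t_1$ be the first time at which $\eta S_t\le1$. For $t<\min(t_1,\tau)$, the formula for $q$ gives
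$$r_{t+1}\le r_t\exp\big(-\varphi(3)\,\nu_t([0,2])\big),$$
while $\eta S_{t+1}\ge1/4$ by (4). These times contribute $O(\log(2+\eta S_0))$ to $\Sigma$.

From time $t_1$ on, (8) shows that $r_t^2-2a_t^2$ is non-decreasing and that $\sum_{t\ge t_1}\eta P_t\le a_{t_1}^2\le r_{t_1}^2/4$. In particular $r_t^2\ge r_{t_1}^2/2$, so by (9) these times contribute $O(1)$.

Hence $\Sigma=O(1+\Lambda/C_1)$. Since $\lambda^4\Lambda/d\le3N(u_0)$, the claim follows from (7) for large $C_1$. ∎

### B.3 Convergence of the direction

**Lemma 5** (the bouncing persists). *Fix the norm and freeze the bias at some $b\le0$. Suppose that $\eta\min_{\|u\|=1}\mathbb E\sigma(r_0u\cdot x+b)^2>2$ and that $a_t\ne0$ for all $t$. Then for some $A_*>0$, we have $A_t\ge A_*$ infinitely often.*

*Proof.* By dominated convergence, $\partial_aL/a\to\mathbb E\sigma(r_0u\cdot x+b)^2$ as $a\to0$. The convergence is uniform in $u$, since $|f|\le|a|r_0\|x\|$. So below some $A_*$, each step multiplies $A_t$ by at least a fixed number greater than $1$. ∎

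Under (L2), $\ell'(s)=\int\min(s/\beta,1)\,\mu(d\beta)$ for $s\ge0$, where $\mu$ is a non-zero finite positive measure on $(0,\infty)$. With zero bias, then, $\nu_t=h_t\int\mathrm{Unif}[0,\beta/A_t]\,\mu(d\beta)$. Lemma 3 applies with
$$\omega=h_t\,\bar\omega(A_t),\qquad\bar\omega(A)=\int e^{-\beta^2/(2A^2)}\mu(d\beta).$$
The function $\bar\omega$ is positive and increasing. In particular, no $z_k$ ever increases.

*Proof of Theorem 1, part 2.* At the infinitely many times given by Lemma 5, $h_t\ge\eta A_*/r_0^2$, so $\kappa$ is bounded below. The odds of every coordinate other than the largest therefore tend to zero. ∎

*Proof of Theorem 2, part 2.* Here $\Sigma=0$, so $s_*\le1$ at all times and $q$ is non-increasing on $[0,s_*]$. By (4), $R_t=\min_kz_{k,t}$ is positive and non-decreasing.

Suppose that $R_t\le R<1$ for all $t$. The difference $\chi_{c'}(s)-\chi_{c'}(Rs)$ has a positive minimum over $c'\in[c,c+1]$ and $s\in[\lambda/\sqrt d,1]$. By Jensen's inequality, $\mathbb E\sigma(u\cdot x-c)^2\ge\mathbb E\sigma(Z-c)^2$, so Lemma 5 applies. At the times it provides, $\nu_t([c,c+1])=h_t\ell'(A_t)$ is bounded below. Thus $R_t$ grows by a fixed factor infinitely often, a contradiction. So $R_t\to1$, and the signs never change. ∎

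*Proof of Theorem 3, part 2.* Call step $t$ *large* if $A_t\ge1$, and *small* otherwise. Let $H$ be the sum of $h_t$ over the large steps.

*Step 1: $H$ is large.* Let $\gamma_\ell=\ell'(1)\Phi(-1)/2$, and let $t_1$ be the first time at which $\eta r_t^2<3/\gamma_\ell$. Before $t_1$ we have $\eta S_t>2$, so $a_t\neq0$. On a small step, concavity gives
$$D_t\ge A_t\,\ell'(1)\,p(u_t,1)\ge\gamma_\ell A_t.$$
Therefore $|a_{t+1}|\ge(\gamma_\ell\eta r_t^2-1)|a_t|\ge2|a_t|$ on small steps before $t_1$, and every run of such steps is finite. If $t_1=\infty$, there are infinitely many large steps, each with $h_t\ge\eta/r_0^2$, and $H=\infty$.

Suppose that $t_1<\infty$. Every step has $\log(r_t/r_{t+1})\le2h_t$. By (8), a small step has $\log(r_t/r_{t+1})\le2\eta a_t^2$. Over a maximal run of small steps in $[0,t_1)$ ending at $t$, these terms sum to at most
$$\tfrac83\eta a_t^2\le\tfrac83h_t\le\tfrac83h_{t+1}\le\tfrac13 .$$
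Either step $t+1$ is large or $t+1=t_1$. Hence
$$5H+1\ge\log(r_0/r_{t_1})\ge\tfrac12\log(\gamma_\ell\,\eta S_0/3).$$

*Step 2: $H=O_\ell(\Lambda)$ suffices.* While $N(u_t)\ge d^{0.9}$, (T3) implies that the coordinates with $z_k\le\frac12$ carry at least half of $\sum_kz_k^2$. By (5), a large step then lowers $N$ by at least
$$\kappa N/4\ge h_t\bar\omega(1)\lambda^4/(200d).$$
So $N$ falls below $d^{0.9}$ after using $O_\ell(dN(u_0)/\lambda^4)=O_\ell(\Lambda)$ of $H$.

From then on, large steps have $\kappa\ge h_t\bar\omega(1)\lambda^4/(50d^{1.9})$. By (T2), the odds of the non-maximal coordinates are at most $d^3$. They fall below $d^{-3}$ after a further $O_\ell(d^{1.9}\log d/\lambda^4)=o(\Lambda)$ of $H$. Thereafter $\|u_t-e(u_0)\|\le\sqrt d\cdot d^{-3}$. ∎

## C Proofs for the wide network

Let $T=d^K$ and $\bar c=1+\sqrt{4K\log d}$. We choose constants in the following order:

- $K_2=C_0K+1$, where $C_0$ is an absolute constant from Appendix C.4;
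- $\varepsilon=d^{-K_2-6K-10}$;
- $K'$, sufficiently large in terms of $K$.

Write $c_i=-b_i$. The gradients are $\nabla_{(u_i,b_i)}\widehat L=a_i\zeta_i$ and $\partial_{a_i}\widehat L=(u_i,b_i)\cdot\zeta_i$, where
$$\zeta_i=\widehat{\mathbb E}\big[(\tanh f-y)\,\mathbf 1\{u_i\cdot x>c_i\}\,(x,1)\big].$$

### C.1 Good events

***Guards.*** For Theorem 5, neuron $i$ *guards* $x$ if $u_{i,0}\cdot x\ge\bar c+2$.

For Theorem 4, define the *frame* of a separated neuron by permuting and flipping coordinates so that $u_{i,0}$ is positive and decreasing. That neuron *guards* $x$ if, in its frame,
$$x_1+\dots+x_k\ge\|x\|_\infty\qquad\text{for all }k.$$

In either case, $x$ is *covered* if $\frac12\sqrt d\le\|x\|\le2\sqrt d$ and $x$ has at least $\sqrt m$ guards.

**Lemma 6.** *With probability $1-o(1)$, the following hold.*

1. *For all $i$, $|a_{i,0}|\le\varepsilon$ and $\|u_{i,0}\|_\infty\le d^{-1/5}$.*
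2. *For each $F\in\{1,y,\tanh f_0\}$, we have $\sup_{u,c}\big\|(\widehat{\mathbb E}-\mathbb E)[F\,\mathbf 1\{u\cdot x>c\}(x,1)]\big\|\le\varepsilon$.*
3. *$\widehat{\mathbb E}[(1+\|x\|)\,\mathbf 1\{x\text{ is not covered}\}]\le\varepsilon$.*

*Proof.* Part 1 is a union bound, using $d^{K'}\le m\le e^{\sqrt d}$.

For part 2, condition on the initialization. Half-spaces cut out at most $(n+1)^{d+1}$ subsets of the sample, and each coordinate of $F\cdot(x,1)$ has second moment at most $2$. Symmetrization and the sub-Gaussian maximal inequality bound the expected supremum in each coordinate by $O(\sqrt{d\log n/n})$. Sum over coordinates and apply Markov's inequality.

For part 3, fix $x$ with $\frac12\sqrt d\le\|x\|\le2\sqrt d$. We claim that each neuron guards $x$ with probability at least $d^{-O(K)}$. For Theorem 5, this holds because a coordinate of $\sqrt d\,u_{i,0}$ has density of order $e^{-s^2/2}$ for $s=O(\sqrt{K\log d})$.

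For Theorem 4, the frame is a uniform signed permutation, independent of separation. With probability $1/(2d)$ it puts a chosen largest entry of $x$ first, with a positive sign. The other entries then have a non-negative sum with probability at least $1/2$. By the classical cycle lemma, some cyclic shift of such a sequence has all partial sums non-negative: start just after a minimal partial sum. So a separated neuron is a guard with probability at least $1/(4d^2)$.

By a Chernoff bound, $x$ is uncovered with probability at most $e^{-d}$. Inputs outside the shell contribute $e^{-\Omega(d)}$ in expectation. Markov's inequality finishes the proof. ∎

### C.2 Synchronization and decoupling

**Lemma 7** (the first step). *There is $\vartheta=\vartheta(\delta)>0$ such that, with probability at least $1-\delta/2-o(1)$, some common sign $\varsigma$ satisfies*
$$2\vartheta\eta\le\varsigma a_{i,1}\le(\varphi(0)-2\vartheta)\,\eta\qquad\text{for all }i,$$
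*and the first step moves each $u_i$ and $b_i$ by $O(\varepsilon)$.*

*Proof.* By Lemma 6, $\|\zeta_i\|=O(1)$ at time $0$, which gives the last claim. It also gives
$$a_{i,1}=-\eta\psi(u_{i,0})+O(\varepsilon),\qquad\psi(u)=\mathbb E_x[\tanh f_0(x)\,\sigma(u\cdot x)].$$
Deleting neuron $i$ from $f_0$ changes $\psi$ uniformly by at most $|a_{i,0}|$. The resulting function is $\sqrt2$-Lipschitz and independent of $u_{i,0}$. By concentration on the sphere, its value at $u_{i,0}$ is within $d^{-1/5}$ of its spherical mean, except with probability $e^{-\Omega(d^{3/5})}$.

The spherical mean of $\sigma(u\cdot x)$ is $\varphi(0)\|x\|/\mathbb E\|\xi\|$, which tends to $\varphi(0)$ in $L^1$. A union bound now yields, uniformly in $i$,
$$a_{i,1}=-\eta\,\varphi(0)\,\mathbb E_x\tanh f_0+o(1).$$

It remains to keep $\mathbb E_x\tanh f_0$ away from $0$ and $\pm1$. Let $Z=\sum_ia_{i,0}\sim\mathcal N(0,1)$, and write $f_0=Z\bar\sigma+f^\perp$ with $\bar\sigma=\frac1m\sum_i\sigma(u_{i,0}\cdot x)$. Then $Z$ is independent of $(\bar\sigma,f^\perp)$. Averaging over both $x$ and the initialization, $\mathbb E(f^\perp)^2\le\mathbb Ef_0^2\le1$ and $\mathbb E|\bar\sigma-\varphi(0)|\to0$. Hence
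$$\mathbb E_x\tanh f_0-\Psi(Z)\to0\ \text{in probability},\qquad\Psi(z)=\mathbb E_x\tanh(\varphi(0)z+f^\perp).$$

Let $B^2=8/\delta$. Except with probability $\delta/4$, we have $|Z|\le B$ and $\mathbb E_x(f^\perp)^2\le B^2$. The latter gives $\mathbb P_x(|f^\perp|\le2B)\ge3/4$, so on $[-B,B]$,
$$|\Psi|\le1-\tfrac34(1-\tanh3B),\qquad\Psi'\ge\tfrac34\varphi(0)\operatorname{sech}^2(3B).$$
Given such an $f^\perp$, the event $\{|Z|\le B,\ |\Psi(Z)|\le s\}$ has probability $O_B(s)$. Choose $s$ to make this at most $\delta/4$, and then choose $\vartheta$ small enough. ∎

From now on we work on the events of Lemmas 6 and 7. Put $\alpha_{i,t}=(-1)^{t-1}\varsigma a_{i,t}$. Call a time $t\ge1$ *saturated* if

- every $\alpha_{i,t}$ lies in $[d^{-K_2},\eta]$, and
- every guard of every covered $x$ has activation at least $1/d$ on $x$.

At such a time, $(-1)^{t-1}\varsigma f_t(x)\ge\sqrt m\,d^{-K_2-1}\ge d$ on covered inputs. There, $\tanh f_t$ is within $2e^{-2d}$ of $(-1)^{t-1}\varsigma$. Lemma 6 then gives $\zeta_i=(-1)^{t-1}\varsigma\,(g,p)+O(\varepsilon)$.

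Drop the index $i$, and let $G_t,g_t,p_t$ be evaluated at $(u_t,c_t)$. We obtain the rigorous form of (3):
$$\begin{aligned}\alpha_{t+1}&=\eta G_t-\alpha_t+O((1+|c_t|)\varepsilon),\\ u_{t+1}&\propto u_t-\eta\alpha_t\,(g_t+O(\varepsilon)),\\ c_{t+1}&=c_t+\eta\alpha_t\,(p_t+O(\varepsilon))\quad\text{(trained biases)}.\end{aligned} \tag{10}$$
If $t$ and $t+1$ are both saturated, then
$$\alpha_{t+2}=\alpha_t+\eta(G_{t+1}-G_t)+O((1+|c_t|)\varepsilon). \tag{11}$$

Since $G_1\ge\varphi(0)-O(\varepsilon)$, saturation at time $1$ gives $\alpha_1,\alpha_2\ge\frac32\vartheta\eta$. Also, $G\le3/4$ whenever $c\ge-O(\varepsilon)$, so the bound $\alpha_{t+1}\le\eta$ is automatic in both inductions below.

### C.3 Frozen biases

*Proof of Theorem 4.* Suppose that times $1,\dots,t$ are saturated, where $0\le t\le T$. We show that $t+1$ is saturated. By (10), each step $1\le s\le t$ is within $O(\varepsilon)$ of the short $\nu$-step in which $\nu$ is a point mass of size $\eta\alpha_s$ at $0$.

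*The amplitudes stay positive.* On the sphere, $G(u,0)=\sum_kJ(u_k^2)$, where
$$J(y)=\frac1{2d}\,\mathbb E|\lambda\sqrt y+Z|,\qquad J'(y)=\frac{\lambda^2}{2d}\chi_0(\lambda\sqrt y).$$
Thus $J$ is concave, and $\varphi(0)\le G\le\varphi(0)+\lambda^2/d$. For the exact step,
$$G(u^+,0)-G(u,0)\le\sum_ku_k^2\,J'(u_k^2)\Big(\frac{q(\lambda|u_k|)^2}{\|\tilde u\|^2}-1\Big)\le0 .$$
Indeed, the sum is the covariance, under the weights $u_k^2$, of a decreasing and an increasing function of $|u_k|$.

Hence $G_{s+1}\le G_s+O(\varepsilon)$, and the total variation of $(G_s)$ is at most $\lambda^2/d+O(T\varepsilon)=o(1)$. By (11), $\alpha_s\ge\vartheta\eta$ for all $1\le s\le t+1$.

*The order of the coordinates is nearly preserved.* Work in the frame of a separated neuron, and now let $z_k=u_k/u_1$ be signed. As long as $u_1=\|u\|_\infty$, (4) and Lemma 3 show that each step satisfies
$$|z_k^+-M_kz_k|\le\varepsilon',\qquad\varepsilon'=O(\sqrt d\,\varepsilon),$$
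where $M_k\in(0,1]$ is a non-decreasing function of $|z_k|$. Step $0$ has this form with $M_k=1$.

Let $\gamma=d^{-3}$ and $E_s=2s\varepsilon'\le d^{-9}$. We claim that at each time $s\le t+1$,
$$z_k\ge-E_s\ \text{ for all }k,\qquad|z_l|\le\max\big\{(1-\gamma)|z_k|+E_s,\ E_s/\gamma\big\}\ \text{ for }k<l. \tag{12}$$
At $s=0$ this follows from separation. Taking $k=1$ gives $|z_l|\le1-\gamma/2$, so the first coordinate remains the largest.

The first inequality in (12) clearly propagates, and so does the second when $|z_l|\le E_s/\gamma$. Otherwise $E_s<\gamma|z_l|$, and (12) forces $|z_l|<|z_k|$. Then $M_l\le M_k$, and
$$|z_l^+|\le M_k\big((1-\gamma)|z_k|+E_s\big)+\varepsilon'\le(1-\gamma)|z_k^+|+E_{s+1}.$$
This proves (12).

*The guards stay active.* Set $z_{d+1}=0$. By (12), $z_k-z_{k+1}\ge-3d^{-6}$. If the neuron guards $x$, the partial sums $X_k=x_1+\dots+x_k$ lie in $[\|x\|_\infty,d\|x\|_\infty]$. Summation by parts gives
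$$z\cdot x=\sum_k(z_k-z_{k+1})X_k\ge(1-3d^{-4})\|x\|_\infty .$$
For covered $x$ we have $\|x\|_\infty\ge\frac12$, so $u\cdot x\ge1/(4\sqrt d)\ge1/d$. This completes the induction.

*Convergence.* Let $\kappa=\vartheta\eta^2\lambda^4/(50d^2)$. For $k\ge2$, Lemma 3 shows that after step $0$, $y=|z_k|$ obeys
$$y^+\le y(1-\kappa(1-y))+\varepsilon'.$$
When $\gamma\le y\le1-\gamma/2$, we have $\varepsilon'\le\kappa y(1-y)/2$, so the odds are divided by at least $1+\kappa/2$. Thus $y$ drops below $\gamma$ within $O(\log d/\kappa)$ steps, and stays below $2\gamma$ up to time $T$. This gives $\|u_t-e(u_0)\|\le2\gamma\sqrt d\le d^{-2}$.

Finally, the neurons are initialized independently, and each is separated with a given value of $e(u_0)$ with probability $(1-O(1/d))/(2d)$. A Chernoff bound gives the stated counts. ∎

### C.4 Trained biases

*Proof of Theorem 5.* We prove by induction that, for all neurons and all $1\le s\le T$,
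$$\|u_s-u_0\|\le\frac1{2\sqrt d},\qquad c_1\le c_s\le\bar c,\qquad d^{-K_2}\le\alpha_s\le\eta. \tag{13}$$
This holds at $s=1$ by Lemma 7. It implies saturation, since a guard of a covered $x$ has $u_s\cdot x-c_s\ge(\bar c+2)-1-\bar c=1$.

Assume (13) for $s\le t$. Then $\lambda\|u_s\|_\infty\le2d^{-1/10}=o(1/\bar c)$, so $u_s\cdot x$ is a standard Gaussian plus an independent shift of size $o(1/\bar c)$. Write $\langle c\rangle=2+c$. The usual Gaussian tail estimates give
$$p_s\asymp\frac{\varphi(c_s)}{\langle c_s\rangle},\qquad G_s\asymp\frac{\varphi(c_s)}{\langle c_s\rangle^2},\qquad\rho_{u_s}(c_s)\asymp\chi_{c_s}(\lambda u_{s,k})\asymp\varphi(c_s).$$
Here and below, $\asymp$ and $\lesssim$ hide only absolute constants. All these quantities exceed $d^{-3K}$, so our choice of $\varepsilon$ makes the errors in (10) and (11) negligible in the following estimates.

*One step.* By (10) and Lemma 1,
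$$\Delta_s:=c_{s+1}-c_s=(1+o(1))\,\eta\alpha_sp_s,\qquad\|u_{s+1}-u_s\|\lesssim\frac{\lambda^2}d\langle c_s\rangle\Delta_s. \tag{14}$$
The second bound holds because the term $\rho_u(c)u$ of $g$ is radial.

We have $0<\Delta_s\le\frac12$, and $\Delta_s\lesssim d^{-2K}$ once $c_s\ge\bar c-1$. Hence $c_{t+1}\le\bar c$. Summing (14) gives
$$\|u_{t+1}-u_0\|\lesssim\lambda^2\bar c^2/d=o(d^{-1/2}). \tag{15}$$

*Two steps.* Let $s\le t-1$. Then $\alpha_s+\alpha_{s+1}=(1+o(1))\eta G_s$. Also $p_{s+1}\asymp p_s$, because $\langle c_s\rangle\Delta_s\lesssim1$. Therefore
$$c_{s+2}-c_s\asymp\eta^2p_sG_s\asymp\frac{\eta^2p_s^2}{\langle c_s\rangle}\asymp\frac{\eta^2e^{-c_s^2}}{\langle c_s\rangle^3}. \tag{16}$$

The function $G$ is convex on $\mathbb R^d\times\mathbb R$, and $\|g_s\|\lesssim\langle c_s\rangle p_s$. With (14), this yields
$$G_{s+1}-G_s\ge g_s\cdot(u_{s+1}-u_s)-p_s\Delta_s\ge-(1+o(1))\,p_s\Delta_s .$$
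By (11), $\alpha_{s+2}\ge(1-2\eta^2p_s^2)\,\alpha_s$. By (16), $\sum_{s\le t-1}\eta^2p_s^2\lesssim\bar c^2\lesssim K\log d$. So, for an absolute constant $C_0$,
$$\alpha_{t+1}\ge\vartheta\eta\,d^{-C_0K}\ge d^{-K_2}.$$
This closes the induction, and (15) is the first claim of the theorem.

*The bias.* Let $I(c)=\int_0^ce^{y^2}dy$. By (16), $I(c_{s+2})-I(c_s)\asymp\eta^2/\langle c_s\rangle^3$. For $d\le t\le T$, summing gives
$$\eta^2t/\bar c^3\lesssim I(c_t)\lesssim t.$$
Since $\log I(c)\sim c^2$ as $c\to\infty$, we conclude that $c_t^2=(1+o(1))\log t$. ∎
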